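\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\excess}{\mathrm{excess}}
\newcommand{\Ssgd}{S_{\mathrm{sgd}}}
\newcommand{\Sswap}{S_{\mathrm{swap}}}
\newcommand{\Stest}{S_{\mathrm{test}}}
\newcommand{\Sperm}{S_{\mathrm{perm}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Can Averaged SGD Be Improved Without Compromise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhaskara, Cutkosky, Kumar and Purohit asked for an admissible strategy for stochastic convex optimization whose expected loss never exceeds that of SGD with iterate averaging. We answer this question in three standard models, and the answers differ. Given $n$ convex losses with a known Lipschitz bound, there is a strategy that is never worse than SGD and has excess risk $O(\log n/n)$ on every smooth, strongly convex problem with nondegenerate noise, including problems on which SGD has excess risk $\Omega(1/\sqrt n)$. On countable data spaces it can be made admissible. On $\R^d$ with no Lipschitz bound, exactly one admissible strategy dominates SGD: its average over all orderings of the data. With $n$ queries to a stochastic first-order oracle in dimension at least two, the only strategy that dominates SGD is SGD itself.
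\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) with iterate averaging is the default method for minimizing a convex function from noisy data. Its worst-case rate cannot be improved \cite{NY,ABRW}, but on easy problems other methods are much faster. A user who switches to one of them normally accepts that it will do worse on some other problem. We ask whether this has to be accepted.

\subsection{No-compromise optimization}

Bhaskara, Cutkosky, Kumar and Purohit \cite{BCKP} call an improvement \emph{no-compromise} if it does not increase the expected loss on any problem, by any amount. They give such an improvement over returning a uniformly \emph{random} iterate. For convex objectives the \emph{average} iterate is already at least as good as a random one, and their guarantee does not compare with it. They close by asking for an admissible strategy that dominates SGD with iterate averaging.

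This benchmark is harder for a simple reason. A random choice has probability mass on its worse options, and that mass can be moved. The average is a single point, and it may happen to be an exact minimizer.

\subsection{Problem setup}

We minimize an unknown convex function $F$ over a set $K\subseteq\R^d$. Let $\B$ be the closed Euclidean unit ball and $\Pi$ the projection onto $K$. Given a step size $\eta>0$ and stochastic subgradients $g_t$ at $x_t$, the benchmark is
\[
x_1=0,\qquad x_{t+1}=\Pi(x_t-\eta g_t)\quad(1\le t\le n),\qquad \Ssgd=\frac1{n+1}\sum_{t=1}^{n+1}x_t .
\]
A competing strategy may be randomized, and it receives the same amount of data as SGD. We consider three models.

\begin{itemize}
\item \emph{Bounded samples.} Here $K=\B$. A known loss $f(x,z)$ is convex and $1$-Lipschitz in $x\in\B$, with chosen subgradients $g(x,z)\in\B$. The strategy sees $z_1,\dots,z_n$, drawn i.i.d.\ from an arbitrary distribution $D$ on a space $Z$, and $F=\E f(\cdot,z)$. SGD uses $g_t=g(x_t,z_t)$.
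\item \emph{Unbounded samples.} This is the same, except that $K=\R^d$ and a data point may be any convex Lipschitz function, with no common bound on the constants. A problem is a finitely supported $D$ for which $F$ has a minimizer.
\item \emph{First-order oracle.} Here $K=\B$ and the strategy makes $n$ adaptive queries. A query $x\in\B$ returns an independent draw $(v,g)$ from a distribution $O(x)$ on $\cA=[-1,1]\times\B$ with $\E v=F(x)$ and $\E g\in\partial F(x)$. A problem is a pair $(F,O)$.
\end{itemize}

\subsection{Contributions}

\textbf{The $\Stest$ strategy.}
With bounded samples, an explicit strategy $\Stest$ dominates SGD for every step size, every dimension and every $n\ge4$ (Theorem~\ref{thm:dom}). On smooth, $\lambda$-strongly convex problems with nondegenerate noise, its excess risk is $O(d\log n/(\lambda n))$ for large $n$. If moreover the constraint is active, then for the standard step size $\eta=1/\sqrt n$ we have
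\[
\excess(\Stest)=O(1/n)\qquad\text{while}\qquad \excess(\Ssgd)=\Omega(1/\sqrt n)
\]
(Theorem~\ref{thm:rate}). When $Z$ is countable, an admissible strategy has the same risk guarantees (Theorem~\ref{thm:adm}).

\textbf{A unique answer for unbounded samples.}
With no Lipschitz bound, every strategy that dominates SGD has the same expected output as SGD on every problem. Consequently the average of SGD over all orderings of the sample is the only admissible strategy that dominates it (Theorem~\ref{thm:perm}).

\textbf{SGD is admissible in the oracle model.}
For $d\ge2$, every $n$ and every $\eta$, a strategy that dominates SGD must make the same queries and return the same point (Theorem~\ref{thm:oracle}). Any use of adaptive step sizes, momentum or loss-dependent weights that helps on one problem therefore hurts on another.

\section{Related work}

\paragraph{Iterate averaging and instance optimality.}
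Averaging is asymptotically efficient for smooth unconstrained problems \cite{PJ} and can adapt to local curvature \cite{Bach}. Suffix averaging and variance reduction give better guarantees in other regimes \cite{RSS,JP}. Shen and Li \cite{SL} show that data-dependent averaging weights do not improve the minimax risk on quadratics. Wu et al.\ \cite{Wu} compare algorithms for linear regression problem by problem, up to constant factors. To our knowledge, exact domination of averaged SGD on all convex problems has been neither achieved nor ruled out before. The closest results are in \cite{BCKP}: the improvement over a random iterate, and an impossibility result for weighting two sequentially dependent items.

\paragraph{Decision theory.}
Averaging over orderings is Rao--Blackwellization \cite{Blackwell}, and we use Halmos's argument for the uniqueness of symmetric unbiased estimators \cite{Halmos}. Section~\ref{sec:unbounded} uses rare, very large observations in the manner of Bahadur and Savage \cite{BS}. Theorem~\ref{thm:adm} is a compactness argument of the kind introduced by Wald \cite{Wald}. The induction over outcomes in Section~\ref{sec:oracle} is modeled on the admissibility proofs of \cite{BCKP}, and its piecewise linear objectives come from the tradition of oracle lower bounds \cite{NY}.

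\paragraph{Monotone learning.}
Accepting a new hypothesis only after a test is a standard way to make harm unlikely \cite{Mhammedi}. For classification, Bousquet et al.\ \cite{Bousquet} remove harm in expectation by paying for the errors of the test out of noise that they add on purpose. We borrow this accounting. Since we cannot alter our benchmark, the payment must come from an inefficiency that SGD already has, whose size is unknown and may be zero.

\section{Preliminaries}

The \emph{risk} of a strategy $S$ on a problem is $\risk(S)=\E F(S)$. We write $x_\star$ for a minimizer of $F$ on $K$, $\Delta(x)=F(x)-F(x_\star)$, and $\excess(S)=\E\Delta(S)$.

\begin{definition}[Dominance and admissibility]
$S$ \emph{dominates} $S'$, written $S\succeq S'$, if $\risk(S)\le\risk(S')$ on every problem of the model. It does so \emph{strictly} if the inequality is strict on some problem. A strategy that nothing strictly dominates is \emph{admissible}.
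\end{definition}

Until the end of Section~\ref{sec:test} we work with bounded samples and normalize $f(0,z)=0$. We take $Z$ to be standard Borel and $f,g$ to be Borel, so that the infima below are universally measurable. The strong convexity modulus of a continuous convex function $h$ on $\B$ is
\begin{equation}\label{eq:lambda}
\lambda(h)=\inf_{x\ne y}\ \frac{8}{\|x-y\|^2}\left(\frac{h(x)+h(y)}2-h\Big(\frac{x+y}2\Big)\right).
\end{equation}
It lies in $[0,2]$ when $h$ is $1$-Lipschitz, and $\Delta(x)\ge\frac12\lambda(F)\|x-x_\star\|^2$.

\subsection{Why the obvious candidates fail}

Suppose $\eta\ge1/(2n)$. Since $\|x_t\|\le(t-1)\eta$, at least $1/(2\eta)$ iterates have norm at most $1/2$. Hence on every sample
\begin{equation}\label{eq:lag}
\|\Ssgd\|\le1-\gamma,\qquad\text{where }\gamma=\frac1{4\eta(n+1)} .
\end{equation}
This lag slows SGD down when the minimizer is on the boundary. Empirical risk minimization (ERM), the last iterate and suffix averaging all remove it, and for that very reason they fail to dominate SGD.

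\begin{proposition}\label{prop:linear}
Suppose the losses include every $1$-Lipschitz linear function and $p(x)=(\|x\|-1+\gamma)_+$. If $S\succeq\Ssgd$, then $\|S\|\le1-\gamma$ almost surely on every sample of linear losses. In particular, $\excess(S)\ge\gamma\|\nabla F\|$ on every problem with linear losses.
\end{proposition}
\begin{proof}
Given linear $h_1,\dots,h_n$, let $D$ be uniform on the list $h_1,-h_1,\dots,h_n,-h_n,p$. Then $F=p/(2n+1)\ge0$, and SGD has risk $0$ by \eqref{eq:lag}. The sample $(h_1,\dots,h_n)$ has positive probability, so $p(S)=0$ on it.
\end{proof}

A dominating strategy can thus remove the lag only after it has seen some curvature.

\section{Warm up: Swapping two samples}

Let $S'$ be the output of SGD with $z_{n-1}$ and $z_n$ exchanged, and let $\Sswap=(\Ssgd+S')/2$. To measure the effect of the exchange, write $T_zx=\Pi(x-\eta g(x,z))$ and define
\[
\Gamma(x;z,z')=T_zx+T_{z'}T_zx-T_{z'}x-T_zT_{z'}x,\qquad
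\nu(D)=\inf_{x\in\B}\E\|\Gamma(x;z,z')\|^2,
\]
where $z,z'\sim D$ are independent.

\begin{lemma}\label{lem:swap}
For $n\ge2$, $\ \displaystyle\risk(\Sswap)\le\risk(\Ssgd)-\frac{\lambda(F)\,\nu(D)}{8(n+1)^2}$.
\end{lemma}
\begin{proof}
The points $S'$ and $\Ssgd$ have the same distribution. By \eqref{eq:lambda}, passing to their midpoint lowers the risk by at least $\frac18\lambda(F)\E\|\Ssgd-S'\|^2$. Now $\Ssgd-S'=\Gamma(x_{n-1};z_{n-1},z_n)/(n+1)$, and $x_{n-1}$ is independent of $(z_{n-1},z_n)$.
\end{proof}

For $\eta=1/\sqrt n$ this guaranteed gain is only $O(n^{-3})$. However, a test with failure probability $n^{-3}$ costs only a logarithmic factor. We will spend the gain on such a test.

\section{A no-compromise strategy: $\Stest$}\label{sec:test}

Let $n\ge4$ and $m=\lfloor n/4\rfloor$. Let $\bar x$ be the output of $\Sswap$. Let $\hat x\in\B$ be the output of any other strategy, which we call the \emph{challenger}. Both may use all $n$ samples. For $\beta\in(0,1)$ put
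\[
\epsilon=\sqrt{\frac{4d\log(3n)+2\log(1/\beta)}{m}},\qquad w_\beta(x,y)=\epsilon\|x-y\|+\frac{2\epsilon+4}{n}.
\]
The strategy $\Stest$ is as follows.
\begin{enumerate}
\item Compute
\[
\hat\lambda=\lambda\Big(\frac1m\sum_{i=1}^mf(\cdot,z_i)\Big),\qquad
\hat\nu=\inf_{x\in\B}\frac1m\sum_{i=1}^m\|\Gamma(x;z_{m+i},z_{2m+i})\|^2,\qquad
\beta=\frac{\hat\lambda\,\hat\nu}{16(n+1)^2}.
\]
\item Let $\hat F=\frac1m\sum_{i=1}^mf(\cdot,z_{3m+i})$. Return $\hat x$ if $\beta>0$ and $\hat F(\hat x)+w_\beta(\hat x,\bar x)\le\hat F(\bar x)$. Otherwise return $\bar x$.
\end{enumerate}
Since $\hat\lambda\le2$ and $\|\Gamma\|\le4$, we always have $\beta\le2/(n+1)^2$.

\subsection{Risk}

\begin{lemma}\label{lem:unif}
For fixed $\beta\in(0,1)$, with probability at least $1-\beta$,
\begin{equation}\label{eq:good}
\big|(\hat F-F)(x)-(\hat F-F)(y)\big|\le w_\beta(x,y)\qquad\text{for all }x,y\in\B.
\end{equation}
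\end{lemma}
\begin{proof}
Take a $(1/n)$-net of $\B$ with at most $(3n)^d$ points. For an ordered pair $x,y$ in the net, Hoeffding's inequality shows that the signed difference exceeds $\epsilon\|x-y\|$ with probability at most $e^{-m\epsilon^2/2}=\beta(3n)^{-2d}$. Take a union bound, and extend to all pairs using that $\hat F-F$ is $2$-Lipschitz.
\end{proof}

\begin{theorem}\label{thm:dom}
For every loss, every $n\ge4$, every $\eta>0$ and every challenger, $\Stest\succeq\Ssgd$.
\end{theorem}
\begin{proof}
Both $\hat\lambda$ and $\hat\nu$ are infima of empirical averages, so $\E\hat\lambda\le\lambda(F)$ and $\E\hat\nu\le\nu(D)$. They are nonnegative and independent. Therefore
\[
2\,\E\beta\le\frac{\lambda(F)\,\nu(D)}{8(n+1)^2}.
\]
If $\beta=0$, the output is $\bar x$. If $\beta>0$ and \eqref{eq:good} holds, the strategy returns $\hat x$ only when $F(\hat x)\le F(\bar x)$. As $\hat F$ is independent of $\beta$, the remaining case has probability at most $\E\beta$, and in it $F(\Stest)-F(\bar x)\le2$. So $\risk(\Stest)\le\risk(\Sswap)+2\E\beta$, and Lemma~\ref{lem:swap} finishes the proof.
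\end{proof}

Next we describe problems on which the gain is large. The strategy is not told whether it faces one.

\begin{definition}[Regular problem]
A problem is \emph{regular} if the first three derivatives of $f(\cdot,z)$ exist and are bounded near $\B$, uniformly in $z$, and if at every $x\in\B$ the Hessian $\nabla^2F(x)$ is positive definite and the covariance of $\nabla f(x,z)$ has rank at least two.
\end{definition}

For example, logistic regression is regular when $d\ge2$, the features lie in $\B$ and span $\R^d$, and both labels have positive conditional probability. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:regular}
For a regular problem there are $c,\eta_0>0$ such that, for all $\eta\le\eta_0$, we have $\hat\lambda\ge c$ and $\hat\nu\ge c\eta^2$ with probability $1-O(e^{-cn})$.
\end{lemma}

\begin{theorem}\label{thm:rate}
Let the challenger be ERM on all $n$ samples, and fix a regular problem.
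\begin{enumerate}[label=(\alph*)]
\item If $\eta=\eta_n\to0$ and $\eta_n\ge1/n$, then for all sufficiently large $n$,
\[
\excess(\Stest)\le\frac{C\,d\log n}{\lambda(F)\,n},
\]
where $C$ is an absolute constant.
\item If $\eta=1/\sqrt n$ and $\nabla F(x_\star)\ne0$, then $\Stest$ returns the ERM with probability $1-O(n^{-2})$. In this case
\[
\excess(\Stest)=O(1/n),\qquad \excess(\Ssgd)\ge\frac{\|\nabla F(x_\star)\|}{8\sqrt n}.
\]
\end{enumerate}
The threshold on $n$ in (a) and the implied constants in (b) may depend on the problem and the step sizes.
\end{theorem}
\begin{proof}
Write $\lambda=\lambda(F)$. By strong convexity, for all $x\in\B$ and $\epsilon>0$,
\begin{equation}\label{eq:amgm}
2\epsilon\|x-x_\star\|\le2\epsilon\sqrt{2\Delta(x)/\lambda}\le\tfrac12\Delta(x)+4\epsilon^2/\lambda .
\end{equation}
Suppose that $\beta>0$, that \eqref{eq:good} holds, and that the test rejects $\hat x$. Then $\Delta(\bar x)\le\Delta(\hat x)+2w_\beta(\hat x,\bar x)$. Applying \eqref{eq:amgm} at both points gives
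\begin{equation}\label{eq:oracleineq}
\Delta(\Stest)\le3\Delta(\hat x)+\frac{16\epsilon^2}{\lambda}+\frac{8\epsilon+16}{n}.
\end{equation}
This also holds, trivially, when the test accepts $\hat x$.

By Lemma~\ref{lem:regular}, for large $n$ we have $\beta\ge n^{-5}$ outside an event of exponentially small probability, and then $\epsilon^2=O(d\log n/n)$. To bound $\Delta(\hat x)$, apply Lemma~\ref{lem:unif} to the average $F_n$ of all $n$ losses, with $n$ in place of $m$ and failure probability $n^{-2}$. Since $F_n(\hat x)\le F_n(x_\star)$, this and \eqref{eq:amgm} give $\Delta(\hat x)=O(d\log n/(\lambda n))$. Altogether, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:whp}
\Delta(\Stest)=O\big(d\log n/(\lambda n)\big).
\end{equation}
For large $n$ these implied constants are absolute. Since $\Delta\le2$ and $\lambda\le2$, part (a) follows.

In case (b) we have $\|x_\star\|=1$ and $\nabla F(x_\star)=-\|\nabla F(x_\star)\|x_\star$. By convexity, $\Delta(x)\ge\|\nabla F(x_\star)\|(1-\|x\|)$. So \eqref{eq:lag} shows that, on every sample, both $\Delta(\Ssgd)$ and $\Delta(\bar x)$ are at least $\|\nabla F(x_\star)\|/(8\sqrt n)$. For large $n$, \eqref{eq:whp} therefore forces $\Stest=\hat x$.

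Finally, let $V=\sup_\B\|\nabla F_n-\nabla F\|$. Then $\Delta(\hat x)\le V\|\hat x-x_\star\|$, so $\Delta(\hat x)\le2V^2/\lambda$. The gradients are bounded and uniformly Lipschitz on $\B$, so Dudley's entropy bound \cite[Section 8.1]{Vershynin} gives $\E V^2=O(1/n)$.
\end{proof}

Proposition~\ref{prop:linear} shows that the curvature assumption cannot be dropped from (b), for this or any other dominating strategy.

\subsection{Admissibility}

\begin{theorem}\label{thm:adm}
If $Z$ is countable, there is an admissible $S^*\succeq\Stest$. It dominates $\Ssgd$ and inherits the upper bounds on excess risk in Theorem~\ref{thm:rate}.
\end{theorem}
\begin{proof}
The deterministic strategies form the compact metrizable space $\B^{Z^n}$. For each $D$ the risk is continuous on this space, by dominated convergence. Hence those dominating $\Stest$ form a nonempty compact set. Let $D_1,D_2,\dots$ be dense in total variation, and let $S^*$ minimize $\sum_i2^{-i}\risk(S;D_i)$ over that set.

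Suppose $S\succeq S^*$. Averaging $S$ over its internal randomness gives a deterministic $\tilde S\succeq S$. By minimality, $\tilde S$, $S$ and $S^*$ have equal risk on each $D_i$. The risk of any strategy is continuous in total variation, so their risks agree on every $D$.
\end{proof}

\section{Unbounded samples}\label{sec:unbounded}

The test in $\Stest$ needs the Lipschitz bound. Without that bound, the variance of SGD can be reduced but its bias cannot be changed. Let
\[
\Sperm(z_1,\dots,z_n)=\frac1{n!}\sum_{\sigma}\Ssgd(z_{\sigma(1)},\dots,z_{\sigma(n)}),
\]
where $\sigma$ ranges over all permutations.

\begin{theorem}\label{thm:perm}
In the unbounded sample model, let $S\succeq\Ssgd$. Then $\E S=\E\Ssgd$ on every problem, and $\Sperm\succeq S$. The strategy $\Sperm$ is the unique admissible strategy that dominates $\Ssgd$, and for $n\ge2$ it does so strictly.
\end{theorem}
\begin{proof}
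With no projection, $\Ssgd=-\sum_tc_tg_t$, where $c_t=\eta(n+1-t)/(n+1)$. Let $\bar c$ be the average of $c_1,\dots,c_n$. Fix a finitely supported $D$ whose losses are $L$-Lipschitz, with $L>0$. We do not require $F$ to have a minimizer. Adding a constant to $F$ affects no comparison, so assume $F(0)=0$.

\emph{Step 1: $S$ is bounded and is no worse than SGD on $D$.}
Let $r=n\eta L$ and $M\ge2L$. Mix into $D$, with probability $\delta$, the loss $(M/\delta)(\|x\|-r)_+$. The new objective $(1-\delta)F+M(\|x\|-r)_+$ has a minimizer and is at least $-Lr$. SGD meets only the flat part of the new loss. Letting $\delta\to0$ and using Fatou's lemma, we obtain
\[
\E_D\big[F(S)+M(\|S\|-r)_+\big]\le\E_DF(\Ssgd).
\]
Letting $M\to\infty$ gives $\|S\|\le r$ almost surely and $\E_DF(S)\le\E_DF(\Ssgd)$. This holds for every finitely supported $D$, so $\|S\|$ is always at most $n\eta$ times the largest Lipschitz constant in the sample. In Steps 2--4 we replace $S$ by its mean over its internal randomness, which preserves these facts.

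\emph{Step 2: a rare linear loss.}
Fix a unit vector $e$. Draw a sample from $D^n$ and replace a uniformly random entry by the loss $\pm H\ip e\cdot$. Let $Y_H^\pm$ be the output of $S$ on this sample, divided by $H$. These are bounded random vectors on a fixed finite probability space, so along a sequence $H\to\infty$ they converge to limits $Y^\pm$. Let $F_\infty(y)=\lim_{H\to\infty}F(Hy)/H$, which is positively homogeneous.

For $u>0$, mix the loss $H\ip e\cdot$ into $D$ with probability $u/H$. The objective becomes $(1-u/H)F+u\ip e\cdot$. By Step 1, samples with two or more copies of the new loss contribute $O(1/H)$ to either risk. If there is one copy, in position $t$, then $\Ssgd/H\to-c_te$. In the limit, dominance gives
\begin{align}
\E[F(S)-F(\Ssgd)]&+u\ip e{\E S-\E\Ssgd}\notag\\
&+nu\big(\E F_\infty(Y^+)-\bar cF_\infty(-e)\big)+nu^2\big(\ip e{\E Y^+}+\bar c\big)\le0,\label{eq:spike}
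\end{align}
where the expectations in the first line are under $D$. Letting $u\to\infty$ yields $\E\ip{-e}{Y^+}\ge\bar c$. In the same way, $\E\ip e{Y^-}\ge\bar c$.

\emph{Step 3: a rare penalty.}
For $s>L$, mix into $D$ each of $\pm H\ip e\cdot$ with probability $u/H$, and $H\|\cdot\|$ with probability $s/H$. The objective lies between $(s-L)\|x\|$ and $(s+L)\|x\|$. Also $\E\|\Ssgd\|\le\sum_tc_t\E\|g_t\|\le n\bar c(L+2u+s)$. Keeping only the samples with one new linear loss and no other new loss, and letting $H\to\infty$, we get
\[
(s-L)\,nu\,\big(\E\|Y^+\|+\E\|Y^-\|\big)\le(s+L)\,n\bar c\,(L+2u+s).
\]
Let $u\to\infty$ and then $s\to\infty$. This gives $\E\|Y^+\|+\E\|Y^-\|\le2\bar c$.

\emph{Step 4: equality of means.}
Steps 2 and 3 force $Y^+=-\|Y^+\|e$ and $\E\|Y^+\|=\bar c$. The second line of \eqref{eq:spike} therefore vanishes. Letting $u\to\infty$ gives $\ip e{\E S-\E\Ssgd}\le0$. Since $e$ is arbitrary, $\E S=\E\Ssgd$.

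\emph{Step 5: uniqueness.}
On a fixed finite support, $\E S-\E\Ssgd$ is a homogeneous polynomial in the probabilities. It vanishes on the simplex, so its coefficients vanish. Thus averaging $S$ over its randomness and over the orderings of any given sample yields $\Sperm$. Jensen's inequality gives $\Sperm\succeq S$. This applies to $\Ssgd$ and hence to any $S\succeq\Sperm$, so $\Sperm$ dominates SGD and is admissible.

If $S$ differs from $\Sperm$ with positive probability on some sample, let $D$ be uniform on the losses of that sample and $M\sqrt{1+\|x\|^2}$, with $M$ large. The objective is strictly convex and has a minimizer, and Jensen's inequality is strict. So $S$ is inadmissible. For $n\ge2$ this covers $\Ssgd$, whose output on distinct linear losses depends on their order.
\end{proof}

Apart from its last sentence, the proof uses only that the queries and the output are fixed linear combinations of gradients, with $c_t\ge0$. After adjusting $r$, it covers other fixed step sizes and averaging weights, as well as momentum.

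\section{Impossibility of improvement with a first-order oracle}\label{sec:oracle}

In the oracle model a strategy cannot reorder the data. It can, however, query wherever it likes and use the observed function values. We show that none of this helps.

A \emph{transcript} is a sequence of answers $a_t=(v_t,g_t)\in\cA$. The \emph{points} of a transcript $\tau$ of length $k\le n$ are the iterates $x_1,\dots,x_{k+1}$ of SGD on it. We write
\[
x(\tau)=x_{k+1},\qquad b(\tau)=\frac{x_1+\dots+x_k+(n+1-k)\,x_{k+1}}{n+1}.
\]
For $k=n$, $b(\tau)$ is the output of SGD. A strategy \emph{follows} a transcript $\tau$ of length $n$ if, when given these answers, it almost surely queries $x_1,\dots,x_n$ and returns $b(\tau)$.

\begin{theorem}\label{thm:oracle}
Let $d\ge2$, $n\ge1$ and $\eta>0$. In the oracle model, a strategy $S\succeq\Ssgd$ follows every transcript. Hence $\Ssgd$ is admissible, and no other strategy dominates it.
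\end{theorem}

The idea is to build a problem in which SGD lands exactly on the minimizer along one target run, while all its other runs are already known to be followed by $S$. Then $S$ has nothing to gain elsewhere, so it must also hit the minimizer. The main task is to find enough such runs to make an unbiased oracle.

We will use the following fact often. Since $d\ge2$, the preimage of a point under $\Pi$ is a null set. So a step whose gradient has a density leads to an iterate whose distribution has no atoms.

\subsection{Perfect completions}

A \emph{completion} of a transcript $\tau$ of length $k$ is a sequence $\rho$ of $n-k$ further answers. Its \emph{size} is the largest norm of its gradients. It is \emph{fresh} if the new points $x_{k+2},\dots,x_{n+1}$ differ from one another and from the points of $\tau$.

\begin{definition}[Perfect completion]
A fresh completion $\rho$ is \emph{perfect} if its values $v_t$ lie in $\{\pm1\}$ and there are numbers $\phi_t>0$ such that the functions $\ell_t(x)=\phi_t+\ip{g_t}{x-x_t}$ satisfy
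\[
\ell_t(b(\tau\rho))<0\quad(k<t\le n),\qquad \ell_t(x_s)<\phi_s\quad(k<s,t\le n,\ s\ne t).
\]
The empty completion is perfect and has size $0$.
\end{definition}

A perfect completion stays perfect under small changes to its gradients. If its size is less than $\epsilon$, then for small $\kappa>0$ the convex function
\begin{equation}\label{eq:F}
F_\rho(x)=\max\Big\{\kappa\|x-b(\tau\rho)\|,\ \max_t\ell_t(x)\Big\}
\end{equation}
has the unique minimizer $b(\tau\rho)$ and has gradient $g_t$ at $x_t$ for $k<t\le n$. It is $\epsilon$-Lipschitz and lies in $[0,2\epsilon]$ on $\B$.

We view a set of completions of $\tau$ as the tree of its prefixes. The point of a node $\sigma$ is $x(\tau\sigma)$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:tree}
Let $\tau$ have length less than $n$, let $\epsilon\in(0,1)$, and let $Y\subset\B$ be finite. There is a finite nonempty tree of perfect completions of $\tau$, all of size less than $\epsilon$, such that:
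\begin{enumerate}[label=(\roman*),nosep]
\item the answers leaving each internal node have $0\in\R^{1+d}$ in the interior of their convex hull;
\item the points of the non-root nodes are distinct and lie outside $Y$.
\end{enumerate}
\end{lemma}

\subsection{Runs that do not revisit a point}

Fix a transcript $\pi$ of length $k\le n$, with set of points $X$. \emph{SGD resumed from $\pi$} starts at $x(\pi)$, takes the remaining $n-k$ steps, and returns $b$ of the whole transcript. Call a problem \emph{$\pi$-transient} if
\begin{itemize}[nosep]
\item every $O(x)$ has its mean in the interior of $\cA$;
\item $O(x)$ has a density for all but finitely many $x$;
\item $n$ steps of SGD from any point of $X$ almost surely produce distinct points outside $X$.
\end{itemize}

\begin{lemma}\label{lem:fresh}
Let $M$ be a strategy with $n-k$ queries that is no worse than SGD resumed from $\pi$ on every $\pi$-transient problem. Then $M$ follows every fresh completion $\sigma$ of $\pi$. That is, given the answers $\sigma$, it almost surely queries $x_{k+1},\dots,x_n$ and returns $b(\pi\sigma)$.
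\end{lemma}
\begin{proof}
Write $\pi\sigma=(a_1,\dots,a_n)$ and $\tau_j=(a_1,\dots,a_j)$, and number the queries of $M$ by $k+1,\dots,n$. We prove the following by induction on $j=k,\dots,n$. The case $j=n$ is the lemma.
\begin{quote}
There is $\epsilon_j\in(0,1)$ such that $M$ follows $(a_{k+1},\dots,a_j)\rho$ for every perfect completion $\rho$ of $\tau_j$ of size less than $\epsilon_j$.
\end{quote}

\emph{The problem.}
For each $k\le i<j$, Lemma~\ref{lem:tree} gives a tree $\mathcal T_i$ of perfect completions of $\tau_i$ of size less than $\epsilon_i$. Choose these trees so that their non-root points differ from one another and from the points of $\pi\sigma$. At the point of each internal node, \emph{allow} the answers leaving that node. At the root $x(\tau_i)$, also allow $a_{i+1}$.

Take $\epsilon_j\le1/12$ small enough for two conditions to hold. First, at each of these points, every vector of norm at most $3\epsilon_j$ is the mean of a distribution whose support is exactly the allowed set. This is possible by Lemma~\ref{lem:tree}(i). Second, no non-root tree point lies within $n\eta\epsilon_j$ of $x(\tau_j)$.

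Let $\rho$ be as in the claim. From now on $x_t$ and $g_t$ refer to $\tau_j\rho$. Take the objective $F_\rho$ from \eqref{eq:F}, and let $\mu(x)$ consist of its value and a subgradient at $x$, so that $\|\mu(x)\|\le3\epsilon_j$. Define an oracle with mean $\mu(x)$ as follows.
\begin{itemize}[nosep]
\item At a point with an allowed set, its support is exactly that set.
\item At $x_t$ for $j<t\le n$, it returns the gradient $g_t$ and a random value in $\{\pm1\}$.
\item Elsewhere it is the equal mixture of the uniform distribution on $\cA$ and the uniform distribution on the ball of radius $1/4$ about $2\mu(x)$.
\end{itemize}
The points reached from $x(\pi)$ through finitely supported answers form a tree that meets $X$ only at its root. All other answers have densities. So the problem is $\pi$-transient.

\emph{The output is forced.}
A run of resumed SGD either enters some $\mathcal T_i$ and stays in it, or begins with $a_{k+1},\dots,a_j$. By induction, $M$ follows all runs of the first kind. Because it follows $\mathcal T_{j-1}$ when $j>k$, it also makes the queries of SGD up to time $j$ on runs of the second kind. Those runs have positive probability, and on them SGD returns the unique minimizer. So, given the answers $a_{k+1},\dots,a_j$, the strategy $M$ returns $b(\tau_j\rho)$ almost surely.

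\emph{The queries are forced.}
After time $j$, let us answer $M$ by a simpler rule. At $x_t$ for $j<t\le n$, give the $t$-th answer of $\tau_j\rho$. At a point with an allowed set, give a fixed member of that set. Elsewhere, at time $s$, give $\xi_s$, where the $\xi_s$ are independent and uniform on $\cA$. These answers are absolutely continuous with respect to those of the oracle. Hence, for each $\rho$ in the claim, $M$ still returns $b(\tau_j\rho)$ almost surely. Let $\omega$ consist of the $\xi_s$ and the internal randomness of $M$.

Suppose that for some $\rho$, on a set $\Omega$ of $\omega$ with positive probability, $M$ first departs from the queries of SGD at time $t>j$. Redraw $g_t,\dots,g_n$ independently and uniformly from small balls about their values, so that $\rho$ remains perfect and of size less than $\epsilon_j$. On $\Omega$, this does not change the queries up to time $t$.

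We show for $s=t,\dots,n$ that, almost surely on $\Omega$, the queries at times $j+1,\dots,s$ avoid $x_s,\dots,x_n$. For $s=t$ this holds because none of those queries is $x_t$, and the later points have no atoms. If it holds for $s$, then on $\Omega$ the next action of $M$ is almost surely a function of $(\omega,g_t,\dots,g_{s-1})$. Given these variables, each of $x_{s+1},\dots,x_{n+1}$ has no atoms. For $s<n$ this proves the statement for $s+1$. For $s=n$ it shows that, on $\Omega$, the output of $M$ almost surely differs from $b(\tau_j\rho)$, a contradiction.

So $M$ makes the queries of SGD, receives $\rho$, and returns $b(\tau_j\rho)$.
\end{proof}

\subsection{Arbitrary runs}

The oracle has the same distribution on every visit to a point, so a run that revisits points cannot be isolated in the same way. We instead make its answers rare and compare orders of magnitude.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
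Call a transcript $\pi$ of length at most $n$ \emph{bad} if $S$ fails to follow $\pi\sigma$ for some fresh completion $\sigma$. The empty completion is fresh, so it suffices to show that nothing is bad. Otherwise take a bad transcript of least length $k$. Every shorter transcript has a fresh completion, so the first $k$ queries of $S$ agree with those of SGD on every transcript.

Call the pairs $(x_t,a_t)$ of this bad transcript \emph{edges}. A \emph{walk} is a transcript all of whose pairs are edges. Give the edges costs $c_e\in(1,1+1/n)$ that are linearly independent over $\mathbb Q$. Let $\pi$ be a bad walk of length $k$ with least total cost $c$, and note that $c<k+1$. Discard the edges that $\pi$ does not use, and let $X$ be the set of points of $\pi$.

Let $W$ be the set of walks of length $k$ and cost $c$. They all use the same multiset of edges. This determines the multisets $\{x_1,\dots,x_k\}$ and $\{x_2,\dots,x_{k+1}\}$, and hence $x(\cdot)$ and $b(\cdot)$. So resumed SGD is the same for all members of $W$. Let $M$ be the strategy that feeds $S$ a uniformly random member of $W$ and then continues as $S$.

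Fix a $\pi$-transient problem $(F,O)$ with mean answers $\mu(x)$. For small $\delta>0$, modify $O$ on $X$ as follows. For each edge $e=(x,a)$, a query at $x$ returns $a$ with probability $\delta^{c_e}$. With probability $N\delta^{c_e}$ it returns a draw from a density with mean $\mu(x)+(\mu(x)-a)/N$, where $N$ is large enough that these means are interior to $\cA$. With the remaining probability it uses $O(x)$. The mean answer is unchanged, so this is a valid oracle for $F$.

Once SGD receives an answer that is not an edge, transience shows that the rest of its run is almost surely a fresh completion of the walk so far. Couple $S$ with SGD by giving them the same answers as long as their queries agree. Their outputs can then differ only on the following events.
\begin{itemize}[nosep]
\item The first $k+1$ answers form a walk. This has probability $O(\delta^{k+1})=o(\delta^c)$.
\item The first $k$ answers form a bad walk outside $W$. This has probability $o(\delta^c)$, by the choice of $c$.
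\item The first $k$ answers form a member of $W$. Each member has probability exactly $\delta^c$.
\end{itemize}
Given the last event, all later answers to either strategy come from $O$ with probability $1-o(1)$. As $F$ is bounded on $\B$,
\[
0\ge\risk(S)-\risk(\Ssgd)=|W|\,\delta^c\big(\risk(M)-\risk(\text{SGD resumed from }\pi)\big)+o(\delta^c),
\]
where the risks on the right are for $(F,O)$. Letting $\delta\to0$ shows that $M$ satisfies the hypothesis of Lemma~\ref{lem:fresh}. So $M$ follows every fresh completion of $\pi$. Since $M$ chooses $\pi$ with positive probability, $\pi$ is not bad, a contradiction.
\end{proof}

\section{Conclusion}

Whether averaged SGD can be improved at no cost depends on what the learner is given. With a first-order oracle, it cannot be improved at all. With whole loss functions of unknown scale, the best one can do is to remove its dependence on the order of the data. With a known scale, a tiny gain from reordering pays for a test that can improve the rate from $1/\sqrt n$ to $1/n$.

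Several questions remain. We make no claim that $\Stest$ is computationally efficient, and its admissible refinement is not explicit. We do not know whether the logarithm in Theorem~\ref{thm:rate}(a) is needed for $\eta=1/\sqrt n$. Theorem~\ref{thm:oracle} leaves open the case $d=1$, and also the smaller class of oracles whose answers come from i.i.d.\ convex losses.

\begin{thebibliography}{99}
\bibitem{ABRW} A.~Agarwal, P.~Bartlett, P.~Ravikumar and M.~Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans.\ Inf.\ Theory}, 2012.
\bibitem{Bach} F.~Bach. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. \emph{JMLR}, 2014.
\bibitem{BS} R.~R.~Bahadur and L.~J.~Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann.\ Math.\ Statist.}, 1956.
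\bibitem{BCKP} A.~Bhaskara, A.~Cutkosky, R.~Kumar and M.~Purohit. Adaptive weighted averaging. \emph{COLT}, 2026. arXiv:2606.12763.
\bibitem{Blackwell} D.~Blackwell. Conditional expectation and unbiased sequential estimation. \emph{Ann.\ Math.\ Statist.}, 1947.
\bibitem{Bousquet} O.~Bousquet, A.~Daniely, H.~Kaplan, Y.~Mansour, S.~Moran and U.~Stemmer. Monotone learning. \emph{COLT}, 2022.
\bibitem{Halmos} P.~R.~Halmos. The theory of unbiased estimation. \emph{Ann.\ Math.\ Statist.}, 1946.
\bibitem{JP} L.~Jiang and A.~Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
\bibitem{Mhammedi} Z.~Mhammedi. Risk monotonicity in statistical learning. \emph{NeurIPS}, 2021.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{PJ} B.~Polyak and A.~Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J.\ Control Optim.}, 1992.
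\bibitem{RSS} A.~Rakhlin, O.~Shamir and K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. \emph{ICML}, 2012.
\bibitem{SL} J.~Shen and X.~Li. Minimax limits of adaptive averaging and batching in SGD. arXiv:2612.34814, 2026.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wald} A.~Wald. \emph{Statistical Decision Functions}. Wiley, 1950.
\bibitem{Wu} J.~Wu, P.~Bartlett, S.~Kakade, J.~Lee and B.~Yu. Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. Preprint, 2025.
\end{thebibliography}

\appendix
\section{Missing proofs}\label{app}

\subsection{Proofs from Section~\ref{sec:test}}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
We use one observation twice. Let $h(\theta,\zeta)$ be bounded and uniformly Lipschitz in a parameter $\theta$ from a compact set, with $\E h(\theta,\zeta)>0$ for all $\theta$. Hoeffding's inequality on a fixed finite net gives a $c>0$ such that the empirical mean of $m$ samples is at least $c$ for all $\theta$, with probability $1-O(e^{-cm})$.

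For $\hat\lambda$, apply this to $v^\top\nabla^2f(x,z)v$ with $x\in\B$ and $\|v\|=1$.

For $\hat\nu$, fix $x$ and let $P$ be the orthogonal projection onto a hyperplane through the origin, chosen so that $Px=0$. Write $g=\nabla f(x,z)$ and $g'=\nabla f(x,z')$. In each step, $\Pi$ multiplies its argument by a scalar in $[1/(1+\eta),1]$. Also $\|T_zx-x\|\le\eta$, and the gradients are Lipschitz. Hence, uniformly in $x,z,z'$,
\[
PT_zx=-\eta Pg+O(\eta^2),\qquad PT_{z'}T_zx=-\eta P(g+g')+O(\eta^2).
\]
It follows that $P\Gamma(x;z,z')=-\eta P(g-g')+O(\eta^2)$, and so
\[
\|\Gamma(x;z,z')\|^2\ge\eta^2\big(\|P(g-g')\|^2-O(\eta)\big).
\]
Let $\Sigma(x)$ be the covariance of $g$. For every $x$ and every hyperplane projection $P$, we have $\E\|P(g-g')\|^2=2\operatorname{tr}(P\Sigma(x))>0$, because $\Sigma(x)$ has rank at least two. Apply the observation with $\theta=(x,P)$, and take $\eta_0$ small.
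\end{proof}

\subsection{Proofs from Section~\ref{sec:oracle}}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Let $\tau$ have length $k$. We use induction on $n-k$, and we may assume that $Y$ contains the points of $\tau$. Put $x=x(\tau)$ and $u=x-b(\tau)$. An answer $a$ with gradient $g$ moves the iterate by $\psi(g)=\Pi(x-\eta g)-x$, and $b(\tau a)=b(\tau)+\theta\psi(g)$ with $\theta=(n-k)/(n+1)$. Consider the open set
\[
U=\big\{g:\ \|g\|<\epsilon,\ \ \ip g{\psi(g)}<0,\ \ \ip g{\theta\psi(g)-u}<0\big\}.
\]

We claim that $U$ contains every $g$ with $0<\|g\|<\epsilon$ and $\ip gu\ge0$. If such a $g$ had $\psi(g)=0$, then $x$ would minimize $\ip g\cdot$ over $\B$. But $b(\tau)$ gives positive weight to $x_1=0$, so it is interior to $\B$, and this would force $\ip gu<0$. Hence $\psi(g)\ne0$. The projection inequality now gives $\ip g{\psi(g)}\le-\|\psi(g)\|^2/\eta<0$, and the claim follows.

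Since $d\ge2$, for any unit vector $y$ there is a $g\perp u$ of norm $\epsilon/2$ with $\ip gy\ge0$. This $g$ lies in $U$. Moving it slightly along $y$ gives a member of $U$ with $\ip gy>0$. So $0$ is interior to the convex hull of $U$. We can therefore choose finitely many answers in $\{\pm1\}\times U$ that satisfy (i). After a small perturbation of their gradients, the points $x(\tau a)$ are also distinct and outside $Y$.

For each chosen answer $a=(v,g)$, the definition of $U$ gives a $\phi>0$ such that $\ell(y)=\phi+\ip g{y-x}$ is negative at both $x(\tau a)$ and $b(\tau a)$. If $k=n-1$, we are done. Otherwise treat the chosen answers one at a time. To each, attach by induction a tree of perfect completions $\rho$ of $\tau a$ of size less than $\epsilon'\le\epsilon$, whose non-root points avoid $Y$ and all points used so far.

It remains to check that each $a\rho$ is perfect when $\epsilon'$ is small. Its later points are within $n\eta\epsilon'$ of $x(\tau a)$, and $b(\tau a\rho)$ is within $n\eta\epsilon'$ of $b(\tau a)$. So $\ell$ is negative at all of them. Each function $\ell_s$ belonging to $\rho$ is $\epsilon'$-Lipschitz and negative at $b(\tau a\rho)$, so $\ell_s(x)\le2\epsilon'<\phi$. The other required inequalities hold because $\rho$ is perfect, and freshness follows from (ii).
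\end{proof}

\end{document}
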